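\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Short proofs of necessary dimension growth rates]{Short proofs of necessary dimension growth rates in high dimensional Central Limit Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Choudhury and Das constructed iid random vectors in $\R^d$, with mean zero, identity covariance and coordinate fourth moments $O(d^3)$, for which the Central Limit Theorem over Borel convex sets can hold only if $d=o(n^{2/5})$. We prove their theorem in a few lines by testing the Gaussian approximation on a single point. Our summands are rarely nonzero, so their sum has an atom at the origin. No polytope, lattice argument or Gaussian estimate is needed. The same device, applied along one direction, gives an example with bounded coordinate fourth moments for which $d=o(\sqrt n)$ is necessary over half spaces and over Euclidean balls. This recovers their other two theorems. It also lowers the moment bound in the convex set theorem from $O(d^3)$ to $O(d^{1/2})$.
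\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Central Limit Theorem (CLT) allows the distribution of a standardized sum of $n$ independent random vectors to be replaced by a Gaussian one. If the dimension $d$ increases with $n$, the quality of this replacement depends on the moments of the summands and on the sets whose probabilities are compared. Berry--Esseen bounds give growth rates of $d$ that are sufficient, and one needs examples to show that a rate is necessary. This paper is about the following question.
\begin{center}
``\textit{How simple can such an example, and its verification, be made?}''
\end{center}

Let $X_1,\dots,X_n$ be independent and identically distributed (iid) random vectors in $\R^d$, with coordinates $X_{ij}$. We call their distribution \emph{isotropic} if $\E X_1=0$ and $\Var(X_1)=I_d$. Put $T_n=n^{-1/2}\sum_{i=1}^nX_i$ and let $Z\sim N(0,I_d)$. We consider three collections of sets:
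\begin{enumerate}[label=(\roman*)]
\item $\A^{hs}$, the half spaces $\{y:\langle y,x\rangle\le t\}$ with $x\in\R^d\setminus\{0\}$ and $t\in\R$,
\item $\A^{ball}$, the Euclidean balls $\{y:\|y-x\|\le r\}$ with $x\in\R^d$ and $r>0$,
\item $\A^{con}$, the Borel convex subsets of $\R^d$.
\end{enumerate}
The CLT is said to hold over a collection $\A$ if
\begin{equation}\label{eq:rho}
\rho_{n,\A}=\sup_{A\in\A}\big|\PP(T_n\in A)-\PP(Z\in A)\big|
\end{equation}
tends to $0$. All limits are taken along an arbitrary sequence of pairs $(n,d)$ with $n,d\to\infty$.

Bentkus \cite{B} bounded $\rho_{n,\A^{con}}$ by a multiple of $d^{1/4}n^{-1/2}\E\|X_1\|^3$ for isotropic summands. When the coordinate fourth moments are bounded, Fang and Koike \cite{FK} obtained the orders $d^{5/4}/\sqrt n$ for convex sets and $d/\sqrt n$ for balls, up to logarithmic factors. Recent preprints of Ling \cite{L} and Zhilova \cite{Z1} remove a factor $d^{1/4}$ from the third and the fourth moment bounds over convex sets, respectively. Lower bounds go back to Nagaev \cite{N}; cf.\ Proposition 2.1 of \cite{FK}.

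Choudhury and Das \cite{CD} proved three necessity theorems. Their Theorems 2.1 and 3.1 give an isotropic distribution with $\max_j\E X_{1j}^4=O(1)$ for which the CLT over $\A^{hs}$, or over $\A^{ball}$, forces $d=o(\sqrt n)$. Their Theorem 4.1, which takes most of the work, gives one with $\max_j\E X_{1j}^4=O(d^3)$ for which the CLT over $\A^{con}$ forces $d=o(n^{2/5})$. Subsequently Zhilova \cite{Z1,Z2} used lattice and simplex distributions to obtain lower bounds of the optimal order for every $n$. In particular, Theorem 1.4(i) of \cite{Z1}, with parameter $a=d^{1/4}$, implies the convex set theorem of \cite{CD}. Section 9.4 of \cite{Z2} treats balls under bounded coordinate moments.

In this paper we give short, self-contained proofs of the three theorems of \cite{CD} and of its Proposition 5.1. All of them use the following multipliers. Given $M>0$, let $\eta_1,\dots,\eta_n$ be iid, equal to $\sqrt{1+M}$ with probability $1/(1+M)$ and to $0$ otherwise. Then
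\begin{equation}\label{eq:eta}
\E\eta_1^2=1,\quad \E\eta_1^4=1+M,\quad
\PP(\eta_1=\dots=\eta_n=0)=\Big(1+\frac1M\Big)^{-n}\ge e^{-n/M}.
\end{equation}
Multiplying isotropic summands by the $\eta_i$, independently, keeps them isotropic and makes their sum vanish with probability at least $e^{-n/M}$. Since the set $\{0\}$ is convex, this already proves the convex set theorem. For the other two theorems we multiply only the component along $(1,\dots,1)^\top$, so that each coordinate carries a small share of the fourth moment.

The ingredients have appeared before. Scalar multipliers of Gaussian vectors are used in Proposition 3.1 of \cite{FK}, and a Gaussian block multiplied by a Bernoulli variable is used by Naumov, Samsonov, Spokoiny and Ulyanov in the proof of Proposition 3.1 of \cite{NSSU}. Both are lower bounds over balls. The direction $(1,\dots,1)^\top$ and the event that $n$ Bernoulli variables all vanish come from the half space proof in \cite{CD}. Our observation is that this event alone settles the convex set theorem, with a single point as the test set.

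Sections \ref{sec:hs}, \ref{sec:ball} and \ref{sec:con} deal with $\A^{hs}$, $\A^{ball}$ and $\A^{con}$ in turn. The proof in Section \ref{sec:con} uses only \eqref{eq:eta} and can be read first. Section \ref{sec:dis} discusses the moment condition.

\section{Half Spaces}\label{sec:hs}

We begin with half spaces. Here it is enough to give one projection of $T_n$ an atom. We start from Gaussian vectors because all the required moments can then be read off from one conditional covariance matrix. The last assertion of the next theorem is Theorem 2.1 of \cite{CD}.

\begin{theorem}\label{thm:hs}
For every $d\ge1$ and $M>0$ there is an isotropic distribution of $X_1$ on $\R^d$ such that, for all $j$ and $n$,
\[
\E X_{1j}^4=3(1+M/d^2)\qquad\text{and}\qquad \rho_{n,\A^{hs}}\ge\tfrac12e^{-n/M}.
\]
In particular, for $M=d^2$ we have $\E X_{1j}^4=6$, and $\rho_{n,\A^{hs}}\to0$ implies $d=o(\sqrt n)$.
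\end{theorem}

\noindent Proof: Let $u=d^{-1/2}(1,\dots,1)^\top$. Take $G_1,\dots,G_n$ iid $N(0,I_d)$, independent of the multipliers, and set
\[
X_i=G_i+(\eta_i-1)\langle G_i,u\rangle u.
\]
Given $\eta_1$, the vector $X_1$ is centered Gaussian with covariance $I_d+(\eta_1^2-1)uu^\top$. By \eqref{eq:eta}, $\eta_1^2-1$ has mean $0$ and variance $M$. Hence $X_1$ is isotropic and
\[
\E X_{1j}^4=3\,\E\Big[\Big(1+\frac{\eta_1^2-1}{d}\Big)^2\Big]=3\Big(1+\frac M{d^2}\Big).
\]
The variable $\langle T_n,u\rangle=n^{-1/2}\sum_i\eta_i\langle G_i,u\rangle$ is symmetric, and it vanishes when all the $\eta_i$ do. So for $H=\{y:\langle y,u\rangle>0\}$,
\begin{equation}\label{eq:H}
\PP(Z\in H)-\PP(T_n\in H)=\tfrac12\PP\big(\langle T_n,u\rangle=0\big)\ge\tfrac12e^{-n/M}.
\end{equation}
The complement of $H$ lies in $\A^{hs}$, which gives the bound. Finally, $e^{-n/M}\to0$ means that $M=o(n)$. \hfill$\square$

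\section{Euclidean Balls}\label{sec:ball}

The same distribution works for balls. As in \cite{CD}, we exhaust a half space by balls, but we need to do so only for $H$. The last assertion below is Theorem 3.1 of \cite{CD}.

\begin{theorem}\label{thm:ball}
The distribution constructed in Theorem \ref{thm:hs} satisfies $\rho_{n,\A^{ball}}\ge\frac12e^{-n/M}$ for all $n$. In particular, for $M=d^2$ we have $\E X_{1j}^4=6$, and $\rho_{n,\A^{ball}}\to0$ implies $d=o(\sqrt n)$.
\end{theorem}

\noindent Proof: For $m=2,3,\dots$, the balls
\[
B_m=\big\{y:\|y-mu\|^2\le m^2-1\big\}=\Big\{y:\langle y,u\rangle\ge\frac{\|y\|^2+1}{2m}\Big\}
\]
increase to $H$. Therefore $\PP(Z\in B_m)-\PP(T_n\in B_m)$, which is at most $\rho_{n,\A^{ball}}$, converges to the left side of \eqref{eq:H} as $m\to\infty$. \hfill$\square$

\section{Convex sets}\label{sec:con}

We come to the main theorem. Its proof in \cite{CD} uses the random polytopes of Bentkus \cite{B}, cut out by roughly $d^{1/4}e^{\sqrt d/2}$ half spaces. The Gaussian measure of the shell between two such polytopes is bounded from below, with the help of the half space theorem and the CLT for chi-square variables. A lattice distribution depending on $n$ is then adjusted so that $T_n$ misses the shell.

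The lattice argument of \cite{Z1} is more direct (cf.\ Section 1.5 there). It places one projection of the summands on a lattice and bounds from below an atom of the resulting random walk. The proof below needs neither a projection nor a lattice, and the only fact about $Z$ that it uses is $\PP(Z=0)=0$. The case $\ell=0$ of the last assertion is Theorem 4.1 of \cite{CD}, and the general case is Proposition 5.1 there.

\begin{theorem}\label{thm:con}
For every $d\ge1$ and $M>0$ there is an isotropic distribution of $X_1$ on $\R^d$ such that, for all $j$ and $n$,
\[
\E X_{1j}^4=1+M\qquad\text{and}\qquad\rho_{n,\A^{con}}\ge e^{-n/M}.
\]
In particular, for fixed $\ell\ge0$ and $M=d^{(5+\ell)/2}$ we have $\E X_{1j}^4\le2d^{3+\ell/2}$, and $\rho_{n,\A^{con}}\to0$ implies $d=o(n^{2/(5+\ell)})$.
\end{theorem}

\noindent Proof: Set $X_i=\eta_i\varepsilon_i$, where $\varepsilon_1,\dots,\varepsilon_n$ are iid uniform on $\{-1,1\}^d$ and independent of the multipliers. By \eqref{eq:eta}, $X_1$ is isotropic and $\E X_{1j}^4=1+M$. The set $\{0\}$ is convex and $\PP(Z=0)=0$, so
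\[
\rho_{n,\A^{con}}\ge\PP(T_n=0)\ge\PP(\eta_1=\dots=\eta_n=0)\ge e^{-n/M}.
\]
Thus $\rho_{n,\A^{con}}\to0$ forces $M=o(n)$. \hfill$\square$

\medskip
The bound remains true if only convex sets with nonempty interior are allowed, because the centered balls of radius $1/m$ decrease to $\{0\}$.

\begin{remark}\label{rem:rate}
The proof in \cite{CD} passes through a lower bound of order $1-\exp(-d^{5/4}/\sqrt n)$, which is not part of the theorem stated there. Our example satisfies this bound too. Put $h=\sqrt{(1+M)/n}$. Then $T_n\in h\mathbb Z^d$, so $T_n$ never enters the convex slab $\{y:0<y_1<h\}$. With $\Phi$ the standard normal distribution function,
\[
\rho_{n,\A^{con}}\ge\Phi(h)-\tfrac12\ge\tfrac13\min\{1,h\}\ge\tfrac13(1-e^{-h}),
\]
since $\Phi$ is increasing and concave on $[0,\infty)$ and $\Phi(1)>5/6$. For $M=d^{5/2}$ we have $h\ge d^{5/4}/\sqrt n$. This is the classical obstruction for lattice sums (cf.\ Esseen \cite{E}). Lemma 9.1 of \cite{Z2} gives the same bound $\frac13\min\{1,h\}$ over ellipsoids.
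\end{remark}

\section{Discussions}\label{sec:dis}

Each distribution above depends only on $d$ and $M$, so one distribution serves for all sample sizes. Both constructions use the same event of probability at least $e^{-n/M}$. Multiplying the whole vector, as in Section \ref{sec:con}, gives the shorter proof and costs a coordinate fourth moment of order $1+M$. Multiplying a single component, as in Section \ref{sec:hs}, costs only order $1+M/d^2$. The second construction therefore gives all the necessity results of \cite{CD} at once, in the following stronger form.

\begin{proposition}\label{prop:all}
Fix $a\ge0$. For every $d\ge1$ there is an isotropic distribution of $X_1$ on $\R^d$, not depending on $n$, with $\max_j\E X_{1j}^4\le6d^a$ and the following property. If $\rho_{n,\A}\to0$ for any one of $\A=\A^{hs},\A^{ball},\A^{con}$, then $d=o(n^{1/(2+a)})$.
\end{proposition}

\noindent Proof: Take $M=d^{2+a}$ in Theorems \ref{thm:hs} and \ref{thm:ball}, and use $\A^{hs}\subset\A^{con}$. \hfill$\square$

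\medskip
Thus $d=o(n^{2/5})$ is already necessary for an example with coordinate fourth moments $O(d^{1/2})$. With the moments $O(d^3)$ allowed in \cite{CD}, one can force $d=o(n^{1/5})$.

These exponents match a recent upper bound, which none of our proofs uses. Theorem 1.1 of the preprint \cite{Z1} states that iid isotropic summands with finite fourth moments satisfy
\[
\rho_{n,\A^{con}}\le16.88\,\big(\E\|X_1\|^4/n\big)^{1/2}.
\]
Since $\E\|X_1\|^4\le d^2\max_j\E X_{1j}^4$, that theorem makes $d=o(n^{1/(2+a)})$ sufficient over all three collections whenever $\max_j\E X_{1j}^4=O(d^a)$. It follows that $a=1/2$ is the smallest exponent for which $d=o(n^{2/5})$ can be necessary. In particular, Zhilova's bound rules out the conjecture at the end of \cite{CD}, which asks for such an example with $a=0$.

\begin{thebibliography}{9}

\bibitem{B}
V. Bentkus, \emph{On the dependence of the Berry--Esseen bound on dimension}, J. Statist. Plann. Inference \textbf{113} (2003), 385--402.

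\bibitem{CD}
M. Choudhury and D. Das, \emph{Optimal dimension growth rates in the high dimensional Central Limit Theorems}, preprint (2026), arXiv:2610.24183.

\bibitem{E}
C.-G. Esseen, \emph{Fourier analysis of distribution functions. A mathematical study of the Laplace--Gaussian law}, Acta Math. \textbf{77} (1945), 1--125.

\bibitem{FK}
X. Fang and Y. Koike, \emph{Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls}, Ann. Appl. Probab. \textbf{34} (2024), 2065--2106. Statements are numbered as in arXiv:2009.00339.

\bibitem{L}
Z. Ling, \emph{The multivariate Berry--Esseen theorem with an absolute constant}, preprint (2026), arXiv:2611.02195.

\bibitem{N}
S. V. Nagaev, \emph{An estimate of the remainder term in the multidimensional central limit theorem}, Proceedings of the Third Japan--USSR Symposium on Probability Theory, Lecture Notes in Math., vol.~550, Springer, 1976, pp.~419--438.

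\bibitem{NSSU}
A. Naumov, S. Samsonov, V. Spokoiny and V. Ulyanov, \emph{Effective-dimension bounds in the central limit theorem for Euclidean balls}, preprint (2026), arXiv:2610.12722.

\bibitem{Z1}
M. Zhilova, \emph{Sharp and explicit Berry--Esseen inequalities over convex sets}, preprint (2026), arXiv:2611.13106.

\bibitem{Z2}
M. Zhilova, \emph{Sharp Berry--Esseen inequalities over ellipsoids}, preprint (2026), arXiv:2612.00195.

\end{thebibliography}

\end{document}
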